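# Which Spatial Weights Hide Their Own Endogeneity? The Price of Robustness in Spatial Dynamic Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Rao's score (RS) test of J. Lee (2022) for endogeneity of spatial weights gives up some power in exchange for protection against spatial and dynamic dependence. I ask how this loss depends on the function that turns economic distance into weights. I classify all positive nonincreasing functions in a normal design with no excluded regressor, where the outcome is correlated with the variable behind the weights. As the number $m$ of neighbors grows, the relative efficiency of the test tends to zero for exactly two families: Gaussian functions, and functions that resemble inverse distance near zero. Among power functions, only the exponent one fails. The efficiency is of order $1/m$ for Gaussian weights and $1/\log m$ for inverse distance, with explicit constants. The lost power reappears as spurious evidence of spillovers. No other test improves these rates, and without a contiguity cutoff the failure extends to generic fixed values of the spatial parameters.

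## 1. Introduction

Spatial weights are often built from economic similarity. A standard choice, used by Case, Rosen, and Hines (1993), makes the weight between two units proportional to $1/|z_i-z_j|$ for an economic variable $z$. If the shocks to $z$ are correlated with the shocks to the outcome, the weights are endogenous. Qu and Lee (2015) handle this with a control function, and Qu, Lee, and Yu (2017) extend the method to spatial dynamic panel data (SDPD) models.

Cheng and Lee (2017) and Bera, Doğan, and Taşpınar (2018) develop cross-sectional tests for this endogeneity. J. Lee (2022) gives a test for SDPD models. Following Bera and Yoon (1993), it adjusts the score for three forms of dependence: a spatial lag, a time lag, and a lagged spatial lag. The adjustment lowers the noncentrality parameter, a loss that the paper calls a premium. The premium is barely visible in its simulations, and its theory takes the information matrix to be nonsingular. To my knowledge, nobody has asked how large the premium can be, or which weights make it large.

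I show that the premium can consume all of the power. A spatial lag built from distances in $z$ is a kernel regression of the outcome on $z$. Suppose that its fitted values are close to $Bz_{it}$ for some $B\neq0$. If $z$ has autoregressive coefficient $\kappa$, then

$$W_tY_t-\kappa W_{t-1}Y_{t-1}\approx B(Z_t-\kappa Z_{t-1}).$$

Up to regressors and fixed effects, the right side is $B$ times the control function. The two spatial lags of the SDPD model therefore reproduce the very term that the test looks for.

I determine exactly when this happens. The two responsible families are both in common use, and inverse distance is an isolated case: $|z_i-z_j|^{-d}$ retains positive efficiency for every $d\ne1$. I then find the sharp rates of the loss and show that every test shares them.

The closest earlier work falls into two groups. The first concerns collinear spatial lags. Manski (1993) shows that linear conditional means can destroy the identification of social effects, and Shalizi and Thomas (2011) show that latent homophily is confounded with contagion. L.-F. Lee (2004), Hayes and Levin (2024), and Wang and Jadbabaie (2025) obtain slow rates when neighborhoods are large. Their main mechanism is averaging over a network that is fixed or independent of the covariates. Hayes and Levin also find partial collinearity in random dot product graphs. These papers concern the estimation of peer effects. Here $z$ is observed, the parameter of interest is endogeneity, and large neighborhoods are harmless to it unless the decay function belongs to one of the two families.

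The second group concerns regression with singular kernels. Devroye, Györfi, and Krzyżak (1998) prove that inverse-distance smoothing is consistent, and Barzilai, Kornowski, and Shamir (2025) show that the other exponents behave differently. Mitra and Sire (2021) show that its pointwise risk is asymptotic to the noise variance divided by the logarithm of the sample size, with negligible bias. I need the integrated risk. Under a normal design, the tails turn out to add a bias term of the same order. I also borrow the idea of O'Brien's (1980) criterion for a maximum to be negligible in a sum, and the characterization of normality by linear posterior means (Diaconis and Ylvisaker, 1979).

Section 2 states the model. Section 3 derives the distribution of the test when neighborhoods may grow. Section 4 gives the classification and the rates, and Section 5 treats arbitrary tests. Section 6 evaluates an example and Section 7 concludes. All Propositions are proved in the Appendix.

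## 2. Model specification

For $n$ units and $t=1,\dots,T$, consider the model of Qu, Lee, and Yu (2017) with a scalar $z_{it}$:

$$Y_t=\lambda W_tY_t+\gamma Y_{t-1}+\rho W_{t-1}Y_{t-1}+X_t\beta+c_1+\alpha_{t1}1_n+\varepsilon_t\delta+\xi_t,\tag{1}$$

$$Z_t=\kappa Z_{t-1}+X_t\Gamma+c_2+\alpha_{t2}1_n+\varepsilon_t.\tag{2}$$

The weights are exogenous when $\delta=0$. Let $\eta=(\lambda,\gamma,\rho)'$, $\theta=(\delta,\eta')'$ and $L=nT$. Let $c$ collect all individual effects.

**Assumption 1.** The units are the vertices of an undirected contiguity graph in which each has $m$ neighbors, $2\le m\le n-1$. Write $j\sim i$ for neighbors. For a fixed nonincreasing $h:(0,\infty)\to(0,\infty)$,

$$w_{ij,t}=\frac{1\{j\sim i\}\,h(|z_{it}-z_{jt}|)}{\sum_{l\sim i}h(|z_{it}-z_{lt}|)}.$$

**Assumption 2.** The variables $x_{it}\sim N(0,\Sigma_x)$, $\varepsilon_{it}\sim N(0,\sigma_\varepsilon^2)$, $\xi_{it}\sim N(0,\sigma_\xi^2)$, $t\in\mathbb Z$, and the pairs $(c_{1i},c_{2i})$ are mutually independent, with $\Sigma_x,\sigma_\varepsilon^2,\sigma_\xi^2>0$. The pairs are identically distributed, centered normal, and possibly degenerate. The true time effects are zero, $|\kappa|<1$, and $z_{it}$ is stationary with variance one.

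**Assumption 3.** $n,T\to\infty$ and $n/T$ has a finite positive limit.

Assumption 1 covers Rook and Queen contiguity on a torus ($m=4,8$), wider cutoffs, and no cutoff ($m=n-1$). It allows the unbounded function $h(u)=1/u$ used in the simulations of J. Lee (2022). In Assumption 2, the unit variance only fixes the scale of $h$. Nonzero time effects would add a common constant in each period, which the statistics remove. Normality of the design is a real restriction, since it makes the regression of $y$ on $z$ linear. Assumption 3 is needed only for Proposition 1 and Corollary 1.

Both equations contain the same regressors. J. Lee (2022) permits this, and the empirical illustration there excludes no regressor from the outcome equation. Remark 1 considers exclusions.

The outcome at $\theta=0$ is $y^0_{it}=x_{it}'\beta+c_{1i}+\xi_{it}$. Let $\sigma_y^2$ be its variance and put

$$b=\operatorname{Cov}(y^0_{it},z_{it})=\beta'\Sigma_x\Gamma+\frac{\operatorname{Cov}(c_{1i},c_{2i})}{1-\kappa}.$$

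A shared regressor or correlated individual effects will generally make $b\neq0$, even under exogeneity.

## 3. The robust RS test and its premium

Stack the observations over $t=1,\dots,T$. Let $W_{1L}$ be block diagonal with blocks $W_t$. Let $W_{2L}$ and $W_{3L}$ have the blocks $I_n$ and $W_{t-1}$ in position $(t,t-1)$ and zeros elsewhere. Let $J_L$ be the projector that removes both fixed effects, and let $M$ remove $X$ as well. Put

$$\tilde\sigma^2=\frac{Y'MY}{\operatorname{tr}M},\qquad\tilde\kappa=\frac{Z_{-1}'MZ}{Z_{-1}'MZ_{-1}},\qquad H=\big(Z-\tilde\kappa Z_{-1},\ WY,\ Y_{-1},\ (WY)_{-1}\big).$$

With $\iota$ the coordinate vector of $\lambda$, the bias-corrected score for $\theta$ and the estimated information are

$$S=\frac{H'MY}{\tilde\sigma^2}-\big(0,\operatorname{tr}MW_{1L},\operatorname{tr}MW_{2L},\operatorname{tr}MW_{3L}\big)',\qquad\hat{\mathcal I}=\frac{H'MH}{L\tilde\sigma^2}+\frac{\operatorname{tr}W_{1L}^2}{L}\,\iota\iota'.$$

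Write $\hat{\mathcal I}_{\delta\cdot\eta}=\hat{\mathcal I}_{\delta\delta}-\hat{\mathcal I}_{\delta\eta}\hat{\mathcal I}_{\eta\eta}^{-1}\hat{\mathcal I}_{\eta\delta}$ and define

$$RS_\delta=\frac{S_\delta^2}{L\hat{\mathcal I}_{\delta\delta}},\qquad RS_\delta^*=\frac{(S_\delta-\hat{\mathcal I}_{\delta\eta}\hat{\mathcal I}_{\eta\eta}^{-1}S_\eta)^2}{L\hat{\mathcal I}_{\delta\cdot\eta}},\qquad RS_\eta=\frac{S_\eta'\hat{\mathcal I}_{\eta\eta}^{-1}S_\eta}{L}.$$

The first two are the standard and robust statistics of J. Lee (2022) in regression form. I center the scores by the traces shown and keep the sample cross-products that have zero limits. The third statistic tests $\eta=0$ while treating the weights as exogenous.

For the population quantities, let

$$s_{it}=(W_tY^0_t)_i,\qquad g_{it}=(s_{it},\,y^0_{i,t-1},\,s_{i,t-1},\,x_{it}')',\qquad\tau=n^{-1}E\operatorname{tr}W_t^2.$$

Denote the within variance by $\operatorname{Var}_w(\cdot)=E\operatorname{Var}(\cdot\mid c)$. The information for $(\theta,\beta)$ is

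$$\mathcal I^+=\sigma_\xi^{-2}\operatorname{Var}_w\big((\varepsilon_{it},g_{it}')'\big)+\tau\iota\iota'.$$

Let $\mathcal I$ be its Schur complement after eliminating $\beta$. Then $\mathcal I_{\delta\delta}=\sigma_\varepsilon^2/\sigma_\xi^2$. The *efficiency* of the robust test is

$$e_m=\frac{\mathcal I_{\delta\cdot\eta}}{\mathcal I_{\delta\delta}}=\frac1{\sigma_\varepsilon^2}\min_k\Big\{\operatorname{Var}_w(\varepsilon_{it}-k'g_{it})+\sigma_\xi^2\tau k_1^2\Big\}.\tag{3}$$

The existing distribution theory has bounded neighborhoods and a nonsingular limit of $\mathcal I$. The next result requires neither.

**Proposition 1.** Let Assumptions 1–3 hold with $Y_0=Y_0^0$. Let the graph and $\theta$ vary with $L$ so that $\|\theta\|\le L^{-1/2+o(1)}$ and $\|\mathcal I^{-1}\|\le L^{o(1)}$. Put $\varphi_1=L\delta^2\sigma_\varepsilon^2/\sigma_\xi^2$.

1. If $e_m\varphi_1\to\varphi<\infty$, then $RS^*_\delta\xrightarrow{d}\chi_1^2(\varphi)$.
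2. If $\eta=0$, $\varphi_1\to\varphi<\infty$ and $e_m\to e$, then $RS_\delta\xrightarrow{d}\chi^2_1(\varphi)$. Moreover, $RS_\delta^*$ and $RS_\eta$ converge jointly to independent $\chi_1^2(e\varphi)$ and $\chi_3^2((1-e)\varphi)$ variables.

The conclusions persist if $\Delta(X_t\Gamma+c_2)$ is added to the right side of (1), with $|\Delta|\le L^{-1/2+o(1)}$.

**Proof.** See Appendix 2.

By Lemmas 1 and 4, the condition on $\mathcal I$ holds for every $h$ if $m\le L^{o(1)}$, and for every $m$ if $h(u)=1/u$. Thus $1-e_m$ is the premium as a share of the noncentrality. Exactly this share is transferred to the test of the true hypothesis $\eta=0$.

## 4. Weights that hide their endogeneity

Let $\Lambda(u)=\int_u^1h(v)\,dv$.

**Definition 1.** The function $h$ is *reflecting*, with slope $a$, in either of the following cases.

- **(G)** $h(u)\propto\exp\{-u^2/(2\omega^2)\}$ for some $\omega\in(0,\infty)$. Then $a=1/(1+\omega^2)$.
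- **(I)** $\Lambda(u)\to\infty$ and $uh(u)/\Lambda(u)\to0$ as $u\downarrow0$. Then $a=1$.

Family (I) contains $1/u$, $e^{-u}/u$ and $u^{-1}\log(e+1/u)$. For the next two results, choose any graph satisfying Assumption 1 for each $m\ge2$.

**Proposition 2.** Under Assumptions 1 and 2, the following hold.

1. If $b=0$ or $h$ is constant, then $e_m=1$. In all cases $e_m\ge1/(Cm)$, where $C$ depends on neither $h$ nor the graph.
2. If $b\ne0$, then $e_m\to0$ as $m\to\infty$ if and only if $h$ is reflecting.
3. If $h(u)=u^{-d}$ with $d>0$ and $d\ne1$, then $\liminf_m e_m>0$.

**Proof.** See Appendix 3.

The test can retain power for two reasons. If $h$ has a strong singularity, a few neighbors dominate each row and the spatial lag stays noisy. If $h$ is integrable at zero, the noise averages out but the lag is a nonlinear function of $z_{it}$. The two reflecting families are the only nonconstant functions that escape both.

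For the rates, let $\phi$ be the standard normal density and put $F(z)=\int h(|z-v|)\phi(v)\,dv$. In case (G), define for $j\sim i$

$$f_{ij,t}=\frac{h(|z_{it}-z_{jt}|)}{F(z_{it})}\,(y^0_{jt}-ab\,z_{it}).$$

**Proposition 3.** Let Assumptions 1 and 2 hold, $b\ne0$ and $m\to\infty$.

1. If $h$ satisfies (G), then
$$m\,e_m\to\frac{\operatorname{Var}_w(f_{ij,t}-\kappa f_{ij,t-1})+\sigma_\xi^2/(1-a^2)}{a^2b^2\sigma_\varepsilon^2}\in(0,\infty).$$
2. If $h(u)=1/u$, then
$$e_m\log m\to\frac{(1+\kappa^2)\sigma_y^2+\sigma_\xi^2}{b^2\sigma_\varepsilon^2}.$$

**Proof.** See Appendix 4.

By Proposition 2.1, Gaussian weights have the worst order possible for any $h$. Propositions 1 and 2 also show what happens when $RS_\delta^*$ serves as a pretest.

**Corollary 1.** In Proposition 1, let $b\neq0$, $h$ be reflecting, $m\to\infty$, $\eta=0$ and $\delta=\zeta/\sqrt L$. Run both $RS^*_\delta$ and $RS_\eta$ at level $\alpha$. The probability of accepting exogeneity and then rejecting $\eta=0$ tends to

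$$(1-\alpha)\,P\big\{\chi_3^2(\zeta^2\sigma_\varepsilon^2/\sigma_\xi^2)>\chi^2_{3,1-\alpha}\big\}.$$

This limit approaches $1-\alpha$ as $|\zeta|\to\infty$, although both decisions are wrong. The distortion is of the kind that Guggenberger (2010) found for Hausman pretests.

**Remark 1.** An excluded regressor restores power. Add to (2) an observed iid centered normal term $x^*_{it}$, independent of the variables in Assumption 2, and keep $\operatorname{Var}(z_{it})=1$. Put $\varepsilon^+=\varepsilon+x^*$ and $R^2=\operatorname{Var}(x^*)/\operatorname{Var}(\varepsilon^+)$. Then $\varepsilon=(1-R^2)\varepsilon^++\varepsilon^\perp$, where $\varepsilon^\perp$ has variance $R^2\sigma_\varepsilon^2$ and is independent of $(\varepsilon^+,g,c)$. Hence the ratio (3) equals $R^2+(1-R^2)e_m^+$, where $e_m^+$ is the efficiency in the original model with error $\varepsilon^+$. For reflecting $h$ and $b\ne0$, it tends to $R^2$. In the limit, all of the information comes from the excluded regressor.

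## 5. Limits for arbitrary tests

One might hope to avoid the loss by estimating $\eta$, as the conditional Lagrange multiplier test does, or to find it only near $\eta=0$. The next result rules out both.

Fix $\theta$ with $\epsilon_0=1-|\lambda|-|\gamma|-|\rho|>0$, and let $P$ be the law of the sample from the stationary solution of (1)–(2). Put

$$b_1=\frac{\beta'\Sigma_x\Gamma+\delta\sigma_\varepsilon^2}{1-\gamma\kappa}+\frac{\operatorname{Cov}(c_{1i},c_{2i})}{(1-\gamma)(1-\kappa)}.$$

Given $B\ne0$, let $P_\Delta$ keep the joint law of $(X,Z,Y_0)$ and the underlying effects $c$, but generate $Y_1,\dots,Y_T$ from (1) with $(\delta,\lambda,\gamma,\rho,\beta,c_1)$ replaced by

$$\Big(\delta+\Delta,\ \ \lambda-\frac\Delta B,\ \ \gamma,\ \ \rho+\frac{\kappa\Delta}B,\ \ \beta+\Delta\Gamma,\ \ c_1+\Delta c_2\Big).$$

**Proposition 4.** Let Assumptions 1 and 2 hold, $h$ be reflecting and $b_1\ne0$. Suppose that $\lambda=\rho=0$, or that the graph is a disjoint union of complete graphs. There are a constant $B\ne0$ and a sequence $K_m\to0$, both free of $n$ and $T$, such that

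$$\mathrm{KL}(P,P_\Delta)\le nT\Delta^2K_m\qquad\text{whenever }|\Delta|\le\epsilon_0|B|/2.$$

If also $2\sqrt2(|\lambda|+|\rho|)+|\gamma|<1$, then $K_m=O(1/m)$ in case (G), and $K_m=O(1/\log m)$ for $h(u)=1/u$.

**Proof.** See Appendix 5.

Take $\delta=0$ under $P$, so that $\Delta$ is the endogeneity under $P_\Delta$. By Pinsker's inequality, the power of any test at $P_\Delta$ exceeds its size at $P$ by at most $|\Delta|(nTK_m/2)^{1/2}$. As $m\to\infty$, no test has nontrivial power against all alternatives of order $(nT)^{-1/2}$.

Near $\theta=0$, the detection boundaries are

$$|\delta|\asymp\sqrt{\frac m{nT}}\quad\text{for Gaussian weights},\qquad|\delta|\asymp\sqrt{\frac{\log m}{nT}}\quad\text{for inverse distance}.$$

By Propositions 1 and 3, $RS_\delta^*$ attains the second boundary for all $m$, and the first for $m\le L^{o(1)}$. For Gaussian weights without a cutoff, the bound on the divergence is $O(T\Delta^2)$ under the last condition of Proposition 4. With $T$ fixed, no test is then consistent against $P_\Delta$, however many units are observed.

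## 6. Illustration

Take $\kappa=0$, no individual effects, one standard normal regressor, $\beta=\sigma_\xi^2=1$ and $\Gamma^2=\sigma_\varepsilon^2=1/2$. Then $b^2=1/2$ and $\sigma_y^2=2$. For Gaussian weights with $\omega=1$, normal integration gives $Ef_{ij,t}^2=27\sqrt2/16$. Proposition 3 yields

$$e_m\sim\frac{27\sqrt2+64/3}{m}\approx\frac{59.5}m\quad\text{(Gaussian)},\qquad e_m\sim\frac{12}{\log m}\quad\text{(inverse distance)}.$$

These are leading terms, and I have not assessed their accuracy by simulation. At $m=1000$, the first is about $0.06$, which corresponds to a seventeenfold increase in the required sample. The second becomes informative only at very large $m$. For inverse distance, the result therefore excludes a uniform root-$nT$ theory but does not predict a large loss on a Rook or Queen lattice.

The simulations of J. Lee (2022) draw the regressors of the two equations independently. If the two sets of individual effects are also independent, then $b=0$, and Proposition 2.1 with Remark 1 gives a premium of zero. This agrees with the nearly equal powers reported there.

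## 7. Conclusion

The price of a robust endogeneity test depends sharply on how distance is turned into weights. With Gaussian or inverse-distance weights and large neighborhoods, the two spatial lags imitate the control function, and no test separates them at the usual rate. Every decay function outside the two reflecting families avoids the collapse, and so does an excluded regressor. In practice, the ratio $\hat{\mathcal I}_{\delta\cdot\eta}/\hat{\mathcal I}_{\delta\delta}$ costs nothing to report and shows how informative an acceptance of exogeneity is. I have not treated vector $z$ or non-normal designs.

## Appendix

### 1. Preliminaries

When one period is considered, I drop $t$ and write $z=z_i$. With sums over $j\sim i$, put

$$v_j=|z_j-z|,\quad h_j=h(v_j),\quad D=\sum h_j,\quad\hat z=\sum w_{ij}z_j,\quad q=\sum w_{ij}^2,\quad\bar q=Eq.$$

Given $z$, the $v_j$ are iid with density $\phi(z+v)+\phi(z-v)<1$. If $(y_j,z_j)$ are iid centered normal pairs with covariance $b$, then

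$$\sum w_{ij}y_j=b\hat z+\{\operatorname{Var}(y_j)-b^2\}^{1/2}\sqrt q\,N,\tag{4}$$

where $N$ is standard normal and independent of the $z$'s. The constant $C$ may change between lines, and $\Phi$ is the normal distribution function.

**Lemma 1.**

(a) $|\hat z-z|\le m^{-1}\sum v_j$. Hence every moment of (4) is bounded uniformly in $h$ and $m$.

(b) The eigenvalues of $W$ are real and lie in $[-1,1]$. Also $0\le\tau\le\bar q$ and $\bar q\ge1/m$.

(c) The smallest eigenvalues of $\mathcal I^+$ and $\mathcal I$ are at least $\bar q/C$.

(d) The column sum $\pi_j=\sum_iw_{ij}$ satisfies $E\pi_j^2\le C\log^2m$.

*Proof.* (a) The weights are nonincreasing in $v_j$, so Chebyshev's sum inequality applies.

(b) $W$ is stochastic and similar to a symmetric matrix. The bounds $\tau\le\bar q$ and $\bar q\ge1/m$ follow from Cauchy–Schwarz.

(c) Let $Q=\operatorname{Var}_w(k_0\varepsilon_{it}+k'g_{it})$, with $k_4$ the coefficient of $x_{it}$. Condition on everything except the $\xi$'s. Since $w_{ii}=0$ and $\bar q\le1$, we get $Q\ge\sigma_\xi^2\bar q(k_1^2+k_2^2+k_3^2)$. By (a) and the triangle inequality,

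$$(k_0^2\sigma_\varepsilon^2+k_4'\Sigma_xk_4)^{1/2}\le Q^{1/2}+C(|k_1|+|k_2|+|k_3|)\le C(Q/\bar q)^{1/2}.$$

This proves the bound for $\mathcal I^+$, and the Schur complement inherits it.

(d) We have $w_{ij}\le1/(1+N_{ij})$, where $N_{ij}$ counts the neighbors of $i$ whose values lie strictly between $z_i$ and $z_j$. Take distinct $i,i'\sim j$ and condition on $(z_i,z_{i'},z_j)$. Then $N_{ij}$ dominates a binomial variable with parameters $m-2$ and $p_i=|\Phi(z_i)-\Phi(z_j)|$. The conditional second moment of $w_{ij}$ is therefore at most $\min\{1,4/(mp_i)^2\}$.

Given $z_j$, the variables $p_i,p_{i'}$ are independent with densities at most $2$. Conditional Cauchy–Schwarz gives $Ew_{ij}w_{i'j}\le C(\log m/m)^2$. Finally, $\sum_iEw_{ij}^2\le\sum_iEw_{ij}=1$. ∎

I also use the inequality of Maurer (2003). For independent $U_j\ge0$ and $x>0$,

$$P\Big(\sum U_j\le\sum EU_j-x\Big)\le\exp\Big\{-x^2\Big/\Big(2\sum EU_j^2\Big)\Big\}.\tag{5}$$

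### 2. Proof of Proposition 1

Write $\tilde O(x)$ for a quantity that is $O_p(xL^\epsilon)$ for every $\epsilon>0$. We have $n,T\asymp L^{1/2}$, and $\Pi=I_L-M$ has $\|\Pi\|_F=O(L^{1/4})$. An $L\times L$ matrix with absolute row sums at most $x$ has Frobenius norm at most $x\sqrt L$.

*Step 1: sample moments.* Let $G$ have rows $G_{it}=(\varepsilon_{it},g_{it}',z_{i,t-1})$. I claim that

$$G'J_LG/L=\operatorname{Var}_w(G_{it}')+\tilde O(L^{-1/4}),\qquad\operatorname{tr}W_{1L}^2/L=\tau+\tilde O(L^{-1/4}).\tag{6}$$

Resample the whole history of unit $j$, and mark the new quantities by $(j)$. A row $i\ne j$ of $W_t$ changes by at most $2(w_{ij,t}+w_{ij,t}^{(j)})$ in $\ell^1$ norm. Let $\mathcal B$ be one plus the largest absolute value of $\varepsilon,y^0,x,z$ over $0\le t\le T$ in the two samples. Any entry $Q$ on the left sides of (6) satisfies

$$|Q-Q^{(j)}|\le C\mathcal B^2L^{-1}\sum_{t=0}^T(1+\pi_{jt}+\pi_{jt}^{(j)}).$$

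Split according to whether $\mathcal B\le C\sqrt{\log L}$. Use Lemma 1(d) on this event and $\pi_{jt}\le n$ off it. This gives $E(Q-Q^{(j)})^2\le Cn^{-2}\log^4L$. The Efron–Stein inequality $\operatorname{Var}Q\le\frac12\sum_jE(Q-Q^{(j)})^2$ (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1) yields $\operatorname{Var}Q\le Cn^{-1}\log^4L$.

The same argument bounds the variance of each cross-sectional mean of $G_{it}$. Removing time effects therefore changes $EQ$ by $O(n^{-1}\log^4L)$.

Given $c$, the process $Z_t$ is a stationary normal AR(1) with independent coordinates. By the Hermite expansion, its transition operator contracts centered functions by $|\kappa|$ in mean square. The conditional mean of $G_{it}$ given $c$ and the history up to $t-2$ depends only on $(c,Z_{t-2})$. So the within autocovariances of $G_{it}$ decay geometrically, and removing individual means leaves the expectation $\operatorname{Var}_w(G_{it}')+O(1/T)$. This proves (6).

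It follows that $\tilde\kappa-\kappa=\tilde O(L^{-1/4})$. Let $H^0$ have rows $(\varepsilon_{it},s_{it},y^0_{i,t-1},s_{i,t-1})$. Then (6) also gives

$$H^{0\prime}MH^0/(L\sigma_\xi^2)=\mathcal I-\tau\iota\iota'+\tilde O(L^{-1/4}).\tag{7}$$

*Step 2: normality.* Let $\mathcal G=\sigma(X,Z,c,Y_0)$, which is independent of the stacked $\xi$. Define $S^0$ as $S$ with $H'MY/\tilde\sigma^2$ replaced by $H^{0\prime}M\xi/\sigma_\xi^2$. Take deterministic unit vectors $u=(u_0,\dots,u_3)'$, which may vary with $L$.

We have $H^0u=\mu+A\xi$, where $A=\sum_{j=1}^3u_jW_{jL}$ and $\mu$ is $\mathcal G$-measurable with $\|\mu\|^2=\tilde O(L)$. Given $\mathcal G$, the variable $u'S^0$ is a centered linear-quadratic form in normal variables. Its variance is

$$\mathcal V=\sigma_\xi^{-2}E\big[\|MH^0u\|^2\mid\mathcal G\big]+\operatorname{tr}(MAMA).$$

Bounding row and column sums gives $\|A\|^2\le Cn$ for the spectral norm. The conditional variance of $\|MH^0u\|^2$ is thus at most $C\|A\|^2(\|\mu\|^2+\|A\|_F^2)=\tilde O(L^{3/2})$. So the conditional expectation may be dropped at a cost of $\tilde O(L^{3/4})$.

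Next, $|\operatorname{tr}\Pi A^2|\le\|\Pi\|_F\|A^2\|_F=O(L^{3/4})$. Since $\Pi_{ll}\le1/n+1/T+\tilde O(1/L)$ uniformly,

$$|\operatorname{tr}\Pi A\Pi A|\le\|A\Pi\|_F^2\le CL\max_l\Pi_{ll}=\tilde O(L^{1/2}).$$

The block triangular structure gives $\operatorname{tr}A^2=u_1^2\operatorname{tr}W_{1L}^2$. By (6) and (7), $\mathcal V/L=u'\mathcal Iu+\tilde O(L^{-1/4})$.

Therefore $\mathcal V/(Lu'\mathcal Iu)\to1$ and $\|MA\|^2/\mathcal V\to0$ in probability. Diagonalizing the form shows that its conditional cumulant of order $r\ge3$ is at most $C_r\|MA\|^{r-2}\mathcal V$ in absolute value. It is thus asymptotically normal. By the Cramér–Wold device,

$$(L\mathcal I)^{-1/2}S^0\xrightarrow{d}N(0,I_4).\tag{8}$$

*Step 3: local parameters.* Put $W_L(\eta)=\lambda W_{1L}+\gamma W_{2L}+\rho W_{3L}$. Then

$$Y-Y^0=\{I_L-W_L(\eta)\}^{-1}\{H^0\theta+\Delta(X\Gamma+1_T\otimes c_2)\}.$$

This vector and its conditional mean given $\mathcal G$ are $\tilde O(L^{-1/2})$ in maximum norm. Hence $\tilde\sigma^2=\sigma_\xi^2+\tilde O(L^{-1/2})$, $\|M(H-H^0)\|=\tilde O(L^{1/4})$ and $\hat{\mathcal I}=\mathcal I+\tilde O(L^{-1/4})$.

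The $\delta$-column of $H-H^0$ contributes $(\kappa-\tilde\kappa)Z_{-1}'M\xi=\tilde O(L^{1/4})$ to $(H-H^0)'M\xi$. The $j$th $\eta$-column is $\mu_j+A_j\xi$, where $\mu_j$ is $\mathcal G$-measurable and

$$A_j=W_{jL}\big[\{I_L-W_L(\eta)\}^{-1}-I_L\big],\qquad\|\mu_j\|+\|A_j\|_F=\tilde O(1).$$

Its contribution is $\sigma_\xi^2\operatorname{tr}MA_j+\tilde O(1)$. Moreover,

$$\operatorname{tr}MA_j=\operatorname{tr}W_{jL}W_L(\eta)+\tilde O(L^{1/4})=1\{j=1\}\lambda L\tau+\tilde O(L^{1/4}).$$

Let $H_\eta$ denote the last three columns of $H$, so that $MY=M(\varepsilon,H_\eta)\theta+M\xi$. With (7), we obtain

$$H'MY=\sigma_\xi^2L\mathcal I\theta+H^{0\prime}M\xi+\tilde O(L^{1/4}).$$

Since $|\operatorname{tr}MW_{jL}|=|\operatorname{tr}\Pi W_{jL}|=O(L^{3/4})$, it follows that

$$S=L\mathcal I\theta+S^0+\tilde O(L^{1/4}).\tag{9}$$

*Step 4.* Errors of order $\tilde O(L^{-1/4})$ stay negligible after multiplication by any power of $\|\mathcal I^{-1}\|$. Put $u=(1,-\mathcal I_{\delta\eta}\mathcal I_{\eta\eta}^{-1})'$, so that $u'\mathcal I=(\mathcal I_{\delta\cdot\eta},0,0,0)$. By (9), the signed root of $RS^*_\delta$ equals

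$$\delta(L\mathcal I_{\delta\cdot\eta})^{1/2}+u'S^0/(L\mathcal I_{\delta\cdot\eta})^{1/2}+o_p(1).$$

Part 1 follows from (8). If $\eta=0$, the standardized $S_\delta$ has squared drift $\varphi_1$. The standardized $S_\eta$ has squared drift $L\delta^2\mathcal I_{\delta\eta}\mathcal I_{\eta\eta}^{-1}\mathcal I_{\eta\delta}=(1-e_m)\varphi_1$. It is asymptotically independent of the signed root because $u'\mathcal I$ vanishes in the $\eta$ coordinates. This proves part 2. ∎

### 3. Proof of Proposition 2

Put $\varrho(u)=uh(u)/\Lambda(u)$.

**Lemma 2.**

(a) If $u\le1/4$ and $m=\lceil1/u\rceil$, then $\bar q\ge\min\{1,\varrho(u)^2\}/C$.

(b) Under (I), $\bar q\to0$ and $\hat z-z\to0$ in mean square.

(c) If $\Lambda(0+)<\infty$, then $\bar q\to0$ and $\hat z-\psi(z)\to0$ in mean square, where $\psi=-F'/F$. The function $\psi$ is affine if and only if $h$ is constant or satisfies (G). Under (G), $\psi(z)=az$.

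*Proof.* (a) With probability at least $1/C$, we have $|z|\le1$ and exactly one $v_j\le u$. Given this event, the other $h_j$ have expected sum at most $Cm\{\Lambda(u)+h(1)\}\le C\Lambda(u)/u$. By Markov's inequality, with conditional probability at least $1/2$ the largest weight is at least $\varrho(u)/\{\varrho(u)+C\}$.

(b) Fix $z$ and $\epsilon\in(0,1)$, and put $u=\epsilon/m$. The sum $D^\circ=\sum h_j1\{v_j>u\}$ has mean at least $m\Lambda(u)/C_z$ and variance at most $h(u)ED^\circ$. Since $h(u)/ED^\circ\le C_z\varrho(u)/\epsilon\to0$, we get $h(u)/D^\circ\to0$ in probability. With probability at least $1-\epsilon$, all $v_j>u$, and then $q\le\max_jw_{ij}\le h(u)/D^\circ$. Thus $q\to0$ in probability.

Also $Eh_j=\infty$, so $D/m\to\infty$. Hence $|\hat z-z|\le\epsilon+h(\epsilon)\sum v_j/D=\epsilon+o_p(1)$. The bound $q\le1$ and Lemma 1(a) supply uniform integrability.

(c) Now $E[h_j(1+|z_j|)\mid z]<\infty$. The law of large numbers gives $\max_jh_j/D\to0$ and $\hat z\to E[h_jz_j\mid z]/F(z)=\psi(z)$. Uniform integrability again applies.

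The function $\psi$ is smooth and odd. If it is affine, then $\psi(z)=a'z$ and $F(z)\propto e^{-a'z^2/2}$. Dividing by $\phi(z)$ gives

$$\int h(|v|)e^{-v^2/2}e^{zv}\,dv\propto e^{(1-a')z^2/2}.$$

Since $F$ is bounded, $a'\ge0$. The left side is strictly increasing in $|z|$, so $a'<1$. Uniqueness of Laplace transforms gives $h(v)\propto\exp\{-a'v^2/(2(1-a'))\}$ almost everywhere, and everywhere by monotonicity. The converse is a direct calculation. ∎

*Part 1.* The lower bound is Lemma 1(b)–(c). The error $\varepsilon_{it}$ is independent of $c$, $x_{it}$ and all lagged variables. For $j\ne i$, the residual $y^0_{jt}-bz_{jt}$ is independent of $(Z_t,\varepsilon_{it})$. So the only within covariance of $\varepsilon_{it}$ with $g_{it}$ that can be nonzero is $E\varepsilon_{it}s_{it}=bE\varepsilon_{it}\hat z$. It vanishes if $b=0$ or $h$ is constant.

*Part 2, sufficiency.* Put $B=ab$ and $r_{it}=s_{it}-Bz_{it}$. By (4) and Lemma 2, $Er_{it}^2\to0$ and $\tau\to0$. For $k^\circ=(1/B,\,0,\,-\kappa/B,\,-\Gamma')'$, equation (2) gives

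$$\varepsilon_{it}-k^{\circ\prime}g_{it}=-c_{2i}-(r_{it}-\kappa r_{i,t-1})/B.$$

Writing $Q_m(k)$ for the objective in (3), we obtain

$$Q_m(k^\circ)=B^{-2}\big\{\operatorname{Var}_w(r_{it}-\kappa r_{i,t-1})+\sigma_\xi^2\tau\big\}\to0.\tag{10}$$

*Part 2, necessity.* Let $h$ be neither reflecting nor constant. If $\Lambda(0+)=\infty$, then $\varrho(u)\not\to0$. Lemmas 2(a) and 1(c) give $\limsup e_m>0$.

If $\Lambda(0+)<\infty$, then $\psi$ is not affine. By (4) and Lemma 2(c), $\sigma_\xi^2\mathcal I^+$ converges to the within variance of

$$\big(\varepsilon_{it},\ b\psi(z_{it}),\ y^0_{i,t-1},\ b\psi(z_{i,t-1}),\ x_{it}'\big)'.$$

Suppose that a combination of these with coefficients $k_0,\dots,k_4$ is a function of $c$. Varying $\varepsilon_{it}$ alone gives $k_0+k_1b\psi'\equiv0$, so $k_0=k_1=0$. Varying $x_{it}$, then $\xi_{i,t-1}$, then $\varepsilon_{i,t-1}$ gives $k_4=0$, $k_2=0$ and $k_3=0$. The limit is nonsingular, and $\liminf e_m>0$.

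*Part 3.* The case $b=0$ follows from part 1. For $b\neq0$ and $d<1$, the last argument applies. For $d>1$, we have $\varrho(1/m)\to d-1>0$, and Lemmas 2(a) and 1(c) apply. ∎

### 4. Proof of Proposition 3

For reflecting $h$, the vector $g_{it}$ converges in mean square to $(Bz_{it},y^0_{i,t-1},Bz_{i,t-1},x_{it}')'$. The within variance of this limit is nonsingular, as is seen by varying $\varepsilon_{it},x_{it},\xi_{i,t-1},\varepsilon_{i,t-1}$ in turn. Hence

$$\sigma_\varepsilon^2e_m=Q_m(k^\circ)+O\big(\|\nabla Q_m(k^\circ)\|^2\big).\tag{11}$$

The gradient consists of an $O(\tau)$ term and a constant multiple of the within covariances of $g_{it}$ with $r_{it}-\kappa r_{i,t-1}$.

In the next two lemmas, $(y_j,z_j)$ are any iid normal pairs as in (4), and $r=\sum w_{ij}y_j-abz$.

**Lemma 3.** Under (G), put $f_j=h_j(y_j-abz)/F(z)$ and $U=m^{-1/2}\sum f_j$. Then $E[f_j\mid z]=0$, $Ef_j^2<\infty$ and $E(\sqrt m\,r-U)^2\to0$. Also $\bar q=O(1/m)$ and $m\tau\to1/(1-a^2)$.

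*Proof.* Given $z$, the function $h(|z-v|)\phi(v)/F(z)$ is the $N(az,1-a)$ density in $v$. This gives $E[f_j\mid z]=0$. Normal integration also gives

$$\chi(z):=\frac{E[h_j^2\mid z]}{F(z)^2}=C\exp\Big\{\frac{z^2}{(1+\omega^2)(2+\omega^2)}\Big\},\qquad E[f_j^2\mid z]\le C(1+z^2)\chi(z).$$

The last bound is integrable against $\phi$, because $(1+\omega^2)(2+\omega^2)>2$.

We have $\sqrt m\,r=(mF/D)U$. On the event $D\ge mF/2$, therefore, $|\sqrt m\,r-U|\le|U|$. By (5), the complement has conditional probability at most $e^{-m/(8\chi)}$. By Lemma 1(a) and Cauchy–Schwarz, the complement contributes at most

$$C(1+z^2)\,m\,e^{-m/(16\chi)}\le C(1+z^2)\chi(z)$$

to $E[mr^2\mid z]$. Thus $E[(\sqrt m\,r-U)^2\mid z]\le C(1+z^2)\chi(z)$. For fixed $z$, this conditional expectation tends to zero, since $mF/D\to1$, $E[U^4\mid z]$ is bounded, and the complement is exponentially rare. Dominated convergence gives $E(\sqrt m\,r-U)^2\to0$.

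Taking $y_j$ standard normal and independent of $z_j$ gives $E(mw_{ij})^2=m\bar q\to E\chi(z)$. Also $mw_{ij}-h_j/F(z)\to0$ in probability. The second moments converge, so this holds in mean square. Therefore

$$m\tau\to\iint\frac1{2\pi(1-a)}\exp\Big\{-\frac{(v-az)^2+(z-av)^2}{2(1-a)}\Big\}\,dv\,dz=\frac1{1-a^2}.\qquad∎$$

*Part 1.* Put $f^*_j=f_{ij,t}-\kappa f_{ij,t-1}$. Given the whole history of unit $i$, the variables $f_j^*-E[f_j^*\mid c_i,c_j]$, $j\sim i$, are independent with mean zero. Lemma 3 thus gives

$$m\operatorname{Var}_w(r_{it}-\kappa r_{i,t-1})\to\operatorname{Var}_w(f_j^*).$$

The limit of $g_{it}$ depends only on unit $i$, so it has zero within covariance with each $f_j^*$. The gradient in (11) is therefore $o(m^{-1/2})$. Part 1 follows from (10) and (11).

**Lemma 4.** Let $h(u)=1/u$ and $\ell=\log m$. Then $\ell\bar q$, $\ell\tau$ and $\ell E(\hat z-z)^2$ all tend to one. Consequently $\ell Er^2\to\operatorname{Var}(y_j)$. Moreover, $\|r\|_p=o(\ell^{-1/2})$ for $1\le p<2$.

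*Proof.* Put $z_m=2\sqrt{\log\ell}$. Since $E[(1+z^2)1\{|z|>z_m\}]=o(1/\ell)$, Lemma 1(a) and $q\le1$ allow us to discard $|z|>z_m$. Below, I condition on $z$, and all estimates are uniform over $|z|\le z_m$. Define

$$\mu_m(z)=2\ell\phi(z)+\frac1{1+|z|},\qquad K=m\sqrt\ell.$$

*The denominator.* Split $E\min(h_j,K)$ into three ranges of $v_j$.

- On $(0,1/\ell]$, the density of $v_j$ is $2\phi(z)(1+o(1))$. This range contributes $2\ell\phi(z)(1+o(1))$.
- On $(1/\ell,1]$, the contribution is at most $2\phi(z)e^{z_m}\log\ell=o(\ell\phi(z))$.
- On $(1,\infty)$, the contribution does not depend on $m$, is at most one, and is asymptotic to $1/|z|$ as $|z|\to\infty$.

Hence $E\min(h_j,K)=(1+o(1))\mu_m(z)$. For large $m$, the same density estimate gives

$$E\min(h_j,K)^2\le(4+o(1))K\phi(z)+\ell^2\le5K\phi(z).$$

Since $\mu_m^2\ge8\ell\phi(z)/(1+|z|)$, we have $E\min(h_j,K)^2/(m\mu_m^2)\le\ell^{-1/3}$ for large $m$. Also $P(\max_jh_j>K)\le\ell^{-1/2}$. Chebyshev's inequality gives $D/(m\mu_m)\to1$ in probability, and (5) gives

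$$P(D<m\mu_m/2)\le\exp(-\ell^{1/3}/C).$$

On this last event use $m/D\le m^{-1}\sum v_j$ and $\mu_m\le2\ell$. By Cauchy–Schwarz, the event contributes $o(1)$ to $E(m\mu_m/D)^2$. Therefore

$$m\mu_m(z)/D\to1\quad\text{in conditional mean square.}\tag{12}$$

The same holds for the sum $D^-$ that omits one given neighbor.

*The weights.* We have $w_{ij}=(1+v_jD^-)^{-1}$, with $v_j$ independent of $D^-$. Integrate over $v_j\le1/\ell$ and $v_j>1/\ell$ separately. By (12),

$$E[q\mid z]\le(1+o(1))\,2\phi(z)E\frac m{D^-}+\frac{\ell^2}mE\Big(\frac m{D^-}\Big)^2\le\frac{1+o(1)}\ell.$$

For a lower bound, fix $A,\epsilon>0$ and condition on $(z_i,z_j)$ with $|z_i|\le A$ and $v_j\le1/\ell$. By (12), the sums $D^-$ for rows $i$ and $j$, each omitting the other unit, are both at most $2(1+\epsilon)m\ell\phi(z_i)$ with probability $1-o(1)$. Hence

$$mEw_{ij}w_{ji}\ge(1-o(1))\,m\int_{-A}^A\int_0^{1/\ell}\frac{2\phi(z)^2\,dv\,dz}{\{1+2(1+\epsilon)m\ell\phi(z)v\}^2}=\frac{2\Phi(A)-1-o(1)}{(1+\epsilon)\ell}.$$

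Let $A\to\infty$ and $\epsilon\to0$. Since $\tau\le\bar q$, both $\ell\tau$ and $\ell\bar q$ tend to one.

*The bias.* For inverse distance, $\hat z-z=D^{-1}\sum\operatorname{sign}(z_j-z)$. By (12),

$$E[(\hat z-z)^2\mid z]=\frac{(2\Phi(z)-1)^2+o(1)}{\mu_m(z)^2}.$$

For fixed $A\ge1$, the range $|z|\le A$ contributes $O(\ell^{-2})$ to the integral against $\phi$. On $A<z\le z_m$, substitute $y=2\ell(1+z)\phi(z)$. Then

$$\frac{\phi(z)\,dz}{\mu_m(z)^2}=\frac{(1+z)^2}{z^2+z-1}\cdot\frac{|dy|}{2\ell(1+y)^2}.$$

The first factor is $1+O(1/A)$, and the endpoints of $y$ tend to $\infty$ and $0$. Each of the two tails therefore contributes $\{1+O(1/A)+o(1)\}/(2\ell)$. Letting $A\to\infty$ gives $\ell E(\hat z-z)^2\to1$. Then (4) gives $\ell Er^2\to\operatorname{Var}(y_j)$.

*Lower moments.* For fixed $z$, (12) gives $\hat z-z=O_p(1/\ell)$. With probability at least $1-\epsilon$, all $v_j>\epsilon/m$, and $E[h_j^21\{v_j>\epsilon/m\}]\le m/\epsilon$. Thus $\sum h_j^2=O_p(m^2)$ and $q=O_p(\ell^{-2})$. By (4), $\sqrt\ell\,r\to0$ in probability. It is bounded in mean square, so it tends to zero in $p$th mean for $p<2$. ∎

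*Part 2.* I use the two-function form of Nelson's (1973) hypercontractive inequality. If $U,U'$ are jointly normal vectors with largest canonical correlation $\vartheta$, then

$$E|f_1(U)f_2(U')|\le\|f_1(U)\|_{1+\vartheta}\,\|f_2(U')\|_{1+\vartheta}.$$

Take $U=(z_{jt},y^0_{jt})_j$. Let $U'$ be either its first lag or a copy that is conditionally independent given $c$. The units are iid, and the innovations $(\varepsilon_{jt},\xi_{jt})$ are nondegenerate and independent of $U'$. So in both cases $\vartheta<1$, and $\vartheta$ does not depend on $m$. Lemma 4 gives

$$Er_{it}r_{i,t-1}=o(1/\ell),\qquad E\{E[r_{it}\mid c]\}^2=o(1/\ell).$$

Therefore $\ell\operatorname{Var}_w(r_{it}-\kappa r_{i,t-1})\to(1+\kappa^2)\sigma_y^2$. By Hölder's inequality and Lemma 1(a), the gradient in (11) is $O(\tau+\|r_{it}\|_{4/3})=o(\ell^{-1/2})$. Part 2 follows from (10), (11) and $\ell\tau\to1$. ∎

### 5. Proof of Proposition 4

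The stationary solution exists and has all moments, because $\|W_t\|_\infty=1$ and $\epsilon_0>0$.

*Step 1: a normal approximation.* For a constant $B$, let $y^*$ be the stationary solution of

$$y^*_{it}=\gamma y^*_{i,t-1}+B(\lambda z_{it}+\rho z_{i,t-1})+x_{it}'\beta+c_{1i}+\delta\varepsilon_{it}+\xi_{it}.$$

The pairs $(y^*_{it},z_{it})$ are normal and iid across units. Their covariance is $b_1+Bb_2$, where

$$b_2=\sum_{l\ge0}\gamma^l\operatorname{Cov}(\lambda z_{i,t-l}+\rho z_{i,t-l-1},\,z_{it}),\qquad|b_2|\le\frac{|\lambda|+|\rho|}{1-|\gamma|}<1.$$

Choose $B=ab_1/(1-ab_2)\ne0$, so that $B=a\operatorname{Cov}(y^*_{it},z_{it})$. Put $r_t^*=W_tY_t^*-BZ_t$, and write $\|u\|_{(p)}=(n^{-1}E\sum_i|u_i|^p)^{1/p}$. By (4) and Lemmas 1(a) and 2, $\|r_t^*\|_{(p)}\to0$ for every $p$, at a rate that is free of $n$ and $T$. By Lemmas 3 and 4, $\|r^*_t\|_{(2)}^2+\bar q$ is $O(1/m)$ under (G) and $O(1/\log m)$ for $h(u)=1/u$.

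*Step 2: the actual spatial lag.* Let $R_t=W_tY_t-BZ_t$. Then

$$R_t=r_t^*+W_t(Y_t-Y_t^*),\qquad Y_t-Y_t^*=\gamma(Y_{t-1}-Y^*_{t-1})+\lambda R_t+\rho R_{t-1}.\tag{13}$$

If $\lambda=\rho=0$, then $R_t=r_t^*$. Otherwise, order each complete component by $z_{it}$. The weights in row $i$ are nonincreasing as one moves away from $i$ on either side. So the row is a mixture of uniform averages over intervals that start at $i+1$ or end at $i-1$.

The theorem of Hardy and Littlewood (1930) states that the one-sided maximal average $\sup_ll^{-1}\sum_{j=i}^{i+l-1}|u_j|$ has $\ell^p$ norm at most $p/(p-1)$ times that of $u$. For every realization of $Z_t$, it follows that $W_t$ has $\ell^p$ operator norm at most $A_p=2^{1/p}p/(p-1)$. By (13) and stationarity,

$$\|R_t\|_{(p)}\le\|r^*_t\|_{(p)}+A_p\frac{|\lambda|+|\rho|}{1-|\gamma|}\|R_t\|_{(p)}.$$

Since $A_p\to1$, the last coefficient is below one for some $p\ge2$. Therefore

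$$\|R_t\|_{(2)}\le C\|r_t^*\|_{(p)}\to0.\tag{14}$$

Since $A_2=2\sqrt2$, the additional condition in the Proposition permits $p=2$.

*Step 3: the divergence.* Adjoining $c$ to the sample can only increase the divergence, so condition on $(X,Z,c,Y_0)$. Put $\nu=\Delta/B$. By (2), the residual of (1) at the parameters of $P_\Delta$ is exactly

$$\xi_t+\nu(R_t-\kappa R_{t-1}).$$

Let $\Psi_t(x)=-\log\det(I_n-xW_t)$. Under $P$,

$$E\xi_t'R_{t-1}=0,\qquad E\xi_t'R_t=\sigma_\xi^2E\operatorname{tr}W_t(I_n-\lambda W_t)^{-1}=\sigma_\xi^2E\Psi_t'(\lambda).$$

The normal likelihood now gives

$$\frac{\mathrm{KL}(P,P_\Delta)}T\le E\big\{\Psi_t(\lambda-\nu)-\Psi_t(\lambda)+\nu\Psi_t'(\lambda)\big\}+\frac{\nu^2}{2\sigma_\xi^2}E\|R_t-\kappa R_{t-1}\|^2.$$

Between $\lambda$ and $\lambda-\nu$ we have $1-|x|\ge\epsilon_0/2$. Lemma 1(b) gives $\Psi_t''(x)\le4\epsilon_0^{-2}\operatorname{tr}W_t^2$ there. By Taylor's theorem,

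$$\mathrm{KL}(P,P_\Delta)\le\frac{2nT\Delta^2}{B^2}\Big\{\frac{\bar q}{\epsilon_0^2}+\frac{\|R_t\|_{(2)}^2}{\sigma_\xi^2}\Big\}.$$

Together with (14) and Step 1, this proves all of the claims. ∎
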